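\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\err}{\epsilon_\phi(\bar{\w}_t,\bar{\q}_t)}
\newcommand{\Regq}{\mathrm{Regret}_{q,t}}
\newcommand{\Regw}{\mathrm{Regret}_{w,t}}
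\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Analysis of Group Distributionally Robust Optimization\\ with Flexible Sample Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group distributionally robust optimization (GDRO) seeks one model whose risk is small on each of $m$ distributions. The \textsc{Flex-GDRO} algorithm of Bai, Yu, Li, Luo and Zhang solves this problem when the number $r_j$ of samples in round $j$ is set by an adaptive environment. Its optimization error is $O\big(\frac1t\sqrt{\sum_{j\le t}\frac{m}{r_j}\log m}\big)$ with high probability. The original proof splits the regret of the maximizing player into seven random terms, which it controls with three concentration inequalities and a peeling argument. We give a short, self-contained proof in which this regret is controlled by one exponential moment inequality and one supermartingale per group. The algorithm, step sizes and assumptions are unchanged. Our explicit bound is smaller than the original term by term, and the same argument gives the time-uniform rate.
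\end{abstract}

\section{Introduction}

A model that is accurate on average can still be poor on some of the populations it serves. Group distributionally robust optimization (GDRO) guards against this by minimizing the largest of $m$ risks \citep{sagawa2020}:
\[
\min_{\w\in\W}\max_{i\in[m]}\ R_i(\w),\qquad R_i(\w)=\E_{\z\sim\mathcal{P}_i}[\ell(\w;\z)].
\]
Here $\W$ is the set of models, $\ell$ is a loss, and the distributions $\mathcal{P}_i$ are known only through samples. For convex risks, it is usual to work with the saddle-point form
\begin{equation}\label{eq:saddle}
\min_{\w\in\W}\max_{\q\in\Delta_m}\ \phi(\w,\q),\qquad \phi(\w,\q)=\sum_{i=1}^m q_iR_i(\w),
\end{equation}
in which $\Delta_m$ is the probability simplex.

Problem \eqref{eq:saddle} can be solved with $m$ samples per round \citep{nemirovski2009} or with one \citep{zhang2023}. \citet{bai2025} introduced \emph{flexible sample queries} (FSQ), where the environment picks the sample size $r_t\in[m]$ anew in each round. Their main theorem states that, with probability at least $1-\delta$, their algorithm \textsc{Flex-GDRO} has optimization error
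\begin{equation}\label{eq:rate}
O\left(\frac{\sqrt{A_t}}{t}\left(\sqrt{\log m}+\frac{\log(1/\delta)}{\sqrt{\log m}}\right)\right),\qquad A_t=\sum_{j=1}^t\frac{m}{r_j},
\end{equation}
where terms of lower order in $t$ are suppressed.

Most of their proof concerns the player who chooses $\q$, and its length has two causes.
\begin{enumerate}
\item The player switches between a biased loss estimator and an unbiased one. Starting from the second-order regret bound for exponential weights, the proof separates the two kinds of rounds, and also separates the noise in the samples from the noise in the choice of groups. Seven random terms result. Two are bounded by Azuma's inequality, three by Bernstein's inequality for martingales, and two by an extension of a lemma of \citet{neu2015}.
\item The quantity $A_t$ is random. Four of the seven terms therefore need peeling, that is, a union bound over stopped processes indexed by a grid of values of $A_t$.
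\end{enumerate}

In this paper, we remove both causes. For the first, we measure the player by its \emph{mix loss}, which telescopes along every sample path. We bound a single exponential moment, that of the comparator's estimated loss minus the mix loss. Bias and second-order terms then occur only inside a conditional expectation, so they need no concentration bounds of their own. For the second, we let the parameter of the exponential moment decrease with the step size. Concavity keeps the resulting process a supermartingale, and no grid is needed. Our contributions are the following.
\begin{enumerate}
\item We prove the main theorem of \citet{bai2025}, including its explicit form, without using any of their lemmas (Theorem~\ref{thm:main}). The only tail bounds we invoke are Markov's inequality and, for the player who chooses $\w$, Azuma's inequality.
\item The lower-order terms shrink to a single term $O(m\log(m/\delta)/t)$. In the original bound they include one of order $m^2\sqrt{\log m}\,\log(m/\delta)/t$.
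\item The same argument yields their regret bound for prediction with limited advice (PLA) against a non-oblivious adversary, and their time-uniform rate (Theorem~\ref{thm:uniform}).
\end{enumerate}

\paragraph{Related Work.}
To our knowledge, the proof of \citet{bai2025} is the only earlier proof of their theorem. Ours combines known ideas: the mix loss \citep{derooij2014}, exponential moments of estimated loss differences \citep{foster2022}, a scalar inequality used by \citet{neu2015}, and the treatment of decreasing rates by \citet{gaillard2014} and \citet{wintenberger2017}. For the $w$-player we keep the argument of \citet{bai2025}, which comes from \citet{nemirovski2009}. Appendix~\ref{app:related} explains what we take from each.

\section{Preliminaries and the Two-Player Game}\label{sec:prelim}

Let $m\ge2$. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and a regularizer $\nu$ that is $1$-strongly convex on $\W$ for this norm. Shifting $\nu$ by a constant, we take $\min_\W\nu=0$. The assumptions and the protocol are those of \citet{bai2025}.

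\begin{assumption}\label{ass:w}
The set $\W$ and the risks $R_1,\dots,R_m$ are convex, and $\nu\le D^2$ on $\W$.
\end{assumption}

\begin{assumption}\label{ass:bounded}
Every $\w\in\W$ and every sample $\z$ from any group satisfy $0\le\ell(\w;\z)\le1$ and $\|\nabla\ell(\w;\z)\|_*\le G$.
\end{assumption}

\begin{definition}[FSQ protocol]\label{def:fsq}
The sample size $r_t\in[m]$ is an arbitrary function of the first $t-1$ rounds and of outside randomness. It is announced before any group or sample of round $t$ is drawn.
\end{definition}

As in that paper, minima over $\W$ are attained and stochastic gradients are unbiased. Algorithm~\ref{alg:flex} restates \textsc{Flex-GDRO}, with its two loss estimators written as one formula.

\begin{algorithm}[ht]
\caption{\textsc{Flex-GDRO} \citep{bai2025}}\label{alg:flex}
\begin{algorithmic}[1]
\STATE Set $\Lb_0=\mathbf{0}$ and $A_0=0$
\FOR{$t=1,2,\dots$}
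\STATE Observe $r_t$, and set $a_t=m/r_t$, $A_t=A_{t-1}+a_t$, $\eta_t=\sqrt{\ln(m)/A_t}$ and $\theta_t=\frac{D}{G}\sqrt{2/(5t)}$
\STATE Play $q_{t,i}\propto\exp(-\eta_tL_{t-1,i})$ and $\w_t=\argmin_{\w\in\W}\{\sum_{j<t}\inner{\g_j}{\w}+\nu(\w)/\theta_t\}$
\STATE Draw $c_t\sim\q_t$, and form $C_t$ from $c_t$ and a uniformly random set of $r_t-1$ other groups
\STATE Draw $\z_t^{(i)}\sim\mathcal{P}_i$ for $i\in C_t$, and set $\hat s_{t,i}=1-\ell(\w_t;\z_t^{(i)})$ and $\g_t=\nabla\ell(\w_t;\z_t^{(c_t)})$
\STATE Set $L_{t,i}=L_{t-1,i}+\ts_{t,i}$ for all $i\in[m]$, where
\[
\ts_{t,i}=\frac{\hat s_{t,i}\,\ind[i\in C_t]}{d_{t,i}},\qquad
d_{t,i}=p_{t,i}+\frac{\eta_t}{2}\ind[r_t=1],\qquad
p_{t,i}=q_{t,i}+(1-q_{t,i})\frac{r_t-1}{m-1}
\]
\STATE Output $\bar\w_t=\frac1t\sum_{j\le t}\w_j$ and $\bar\q_t=\frac1t\sum_{j\le t}\q_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\F_{t-1}$ be generated by the first $t-1$ rounds and by $r_t$, and write $\E_{t-1}=\E[\,\cdot\mid\F_{t-1}]$. A sequence is \emph{predictable} if its $t$-th term is $\F_{t-1}$-measurable. Thus $a_t$, $\eta_t$, $\q_t$, $\w_t$, $p_{t,i}$ and $d_{t,i}$ are predictable. Given $\F_{t-1}$, group $i$ lies in $C_t$ with probability $p_{t,i}$. Setting $s_{t,i}=1-R_i(\w_t)\in[0,1]$, we therefore have
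\begin{equation}\label{eq:moments}
0\le\ts_{t,i}\le\frac1{d_{t,i}},\qquad \E_{t-1}[\ts_{t,i}]=\frac{p_{t,i}}{d_{t,i}}\,s_{t,i}\le1 .
\end{equation}
We use nothing else about the distribution of the estimates. In particular, the $r_t-1$ extra groups may be chosen by any rule with the same marginals.

\paragraph{Error Decomposition.}
The optimization error is the duality gap $\epsilon_\phi(\bar\w,\bar\q)=\max_\q\phi(\bar\w,\q)-\min_\w\phi(\w,\bar\q)$. Since $\phi$ is convex in $\w$ and linear in $\q$, and $R_i(\w_j)-\phi(\w_j,\q_j)=\inner{\q_j}{\s_j}-s_{j,i}$,
\begin{equation}\label{eq:decomp}
t\,\err\le
\underbrace{\max_{i\in[m]}\sum_{j=1}^t\big(\inner{\q_j}{\s_j}-s_{j,i}\big)}_{\Regq}
+\underbrace{\max_{\w\in\W}\sum_{j=1}^t\big(\phi(\w_j,\q_j)-\phi(\w,\q_j)\big)}_{\Regw}.
\end{equation}

\section{Guarantees for \textsc{Flex-GDRO} with FSQ}

We bound the two regrets in turn and then add the bounds. All statements concern Algorithm~\ref{alg:flex} under Assumptions~\ref{ass:w} and~\ref{ass:bounded} and Definition~\ref{def:fsq}, with $\delta\in(0,1)$. The proofs are in Appendix~\ref{app:analysis}.

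\subsection{Mix loss for the $q$-player}

The mix loss of round $t$ is
\[
\mu_t=-\frac1{\eta_t}\ln\sum_{k=1}^m q_{t,k}\,e^{-\eta_t\ts_{t,k}}\ \ge\ 0 .
\]
On every sample path, $\sum_{j\le t}(\mu_j-\ts_{j,i})\le\ln(m)/\eta_t$ (Lemma~\ref{lem:mix}). It remains to show that $\mu_j-\ts_{j,i}$ is unlikely to fall far below the true regret $\inner{\q_j}{\s_j}-s_{j,i}$. The next lemma does this for all sample sizes at once.

\begin{lemma}\label{lem:step}
For every $t\ge1$, every $i\in[m]$ and every $\F_{t-1}$-measurable $\lambda$ with $0<\lambda\le\min\{\eta_t,1/m\}$,
\[
\E_{t-1}\big[e^{\lambda(\ts_{t,i}-\mu_t)}\big]\le1+\lambda\big(s_{t,i}-\inner{\q_t}{\s_t}+4\eta_ta_t\big).
\]
\end{lemma}

Applying it in each round $j$ with $1/\lambda=1/\eta_j+m$ gives the regret bound.

\begin{lemma}\label{lem:q}
For each fixed $t\ge1$, with probability at least $1-\delta$,
\[
\Regq\le9\sqrt{A_t\ln m}+\left(\sqrt{\frac{A_t}{\ln m}}+m\right)\ln\frac{m^{3/2}}{\delta}.
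\]
\end{lemma}

\noindent\textbf{Remark:} Both lemmas hold for any predictable vectors $\s_t\in[0,1]^m$ that satisfy \eqref{eq:moments}. If a non-oblivious adversary picks the loss vector $\hat\s_t$ before $C_t$ is drawn, we may include $\hat\s_t$ in $\F_{t-1}$ and take $\s_t=\hat\s_t$. Lemma~\ref{lem:q} then gives the PLA bound of \citet[Lemma~3.2]{bai2025}.

\subsection{Ghost iterates for the $w$-player}

The $w$-player runs follow-the-regularized-leader (FTRL) on bounded, unbiased gradients, so the sample sizes play no role. The following bound and its argument are those of \citet[Lemma~3.3]{bai2025}. We include the proof to keep the paper self-contained.

\begin{lemma}\label{lem:w}
For each fixed $t\ge1$, with probability at least $1-\delta$,
\[
\Regw\le DG\sqrt t\left(2\sqrt{10}+8\sqrt{\ln(1/\delta)}\right).
\]
\end{lemma}

\subsection{The optimization error of \textsc{Flex-GDRO}}

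\begin{theorem}\label{thm:main}
For each fixed $t\ge1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
t\,\err\le DG\sqrt t\left(2\sqrt{10}+8\sqrt{\ln\frac2\delta}\right)+9\sqrt{A_t\ln m}+\left(\sqrt{\frac{A_t}{\ln m}}+m\right)\ln\frac{2m^{3/2}}{\delta}.
\end{equation}
Treating $D$ and $G$ as constants, the error therefore has the rate \eqref{eq:rate}, up to the lower-order term $\frac mt\ln(2m^{3/2}/\delta)$. That term is absorbed in \eqref{eq:rate} once $A_t\ge m^2\ln m$.
\end{theorem}

\noindent\textbf{Remark:} Inequality \eqref{eq:main} implies the explicit form of the main theorem of \citet[Theorems~3.4 and~G.11]{bai2025}. Their bound on $t\,\err$ is
\[
DG\sqrt t\left(2\sqrt{10}+8\sqrt{\ln\frac4\delta}\right)+9\sqrt{2A_t\ln m}+\left(\sqrt{\frac{2A_t}{\ln m}}+m+1\right)\ln\frac{20}\delta+\frac53m\ln m
\]
plus further nonnegative terms, one of which is $\frac13m^2\sqrt{\ln m}\,\ln(20m/\delta)$. The last two terms of \eqref{eq:main} add up to $10.5\sqrt{A_t\ln m}+(\sqrt{A_t/\ln m}+m)\ln(2/\delta)+\frac32m\ln m$, and $10.5<9\sqrt2$. Hence each of our terms is smaller than its counterpart. Appendix~\ref{app:limits} shows that some lower-order term is necessary for this algorithm.

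\medskip
A small addition to the proof makes the bound hold in all rounds together.

\begin{theorem}\label{thm:uniform}
Let $\Lambda_t=\ln\big(4(2+\ln t)^2/\delta\big)$. With probability at least $1-\delta$, for all $t\ge1$,
\[
t\,\err\le DG\sqrt t\left(2\sqrt{10}+8\sqrt{2\Lambda_t}\right)+9\sqrt{A_t\ln m}+\left(\sqrt{\frac{A_t}{\ln m}}+m\right)(\ln m+\Lambda_t).
\]
\end{theorem}

\noindent\textbf{Remark:} This is the rate \eqref{eq:rate} with $\log(1/\delta)$ replaced by $\log(\log(t)/\delta)$, as in \citet[Theorem~3.5]{bai2025}.

\section{Conclusion and future work}

The guarantees of \textsc{Flex-GDRO} follow from one inequality about a single round, together with two textbook telescoping sums and the ghost iterate argument. The two loss estimators differ only in a short check on their denominators. It would be interesting to carry the argument over to other feedback models, such as feedback graphs chosen by an adaptive adversary.

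\appendix

\section{Related Work}\label{app:related}

\subsection{GDRO and Prediction with Limited Advice}

\citet{zhang2023} treat GDRO with one sample per round as a game between two non-oblivious learners, and \citet{bai2025} extend this scheme to FSQ. The estimator for $r_t=1$ is the implicit exploration estimator of \citet{kocak2014}. Its high-probability analysis is due to \citet{neu2015}, and our bound $e^y-1\le y/(1-y/2)$ is a rearrangement of the scalar inequality behind that analysis. The sampling rule and estimator for $r_t\ge2$ are those of \citet{seldin2014}. For a fixed sample size $r\ge2$, \citet{seldin2013} already remark that the bounded variance of the estimates allows a high-probability bound.

\subsection{Mix Loss and Exponential Moments}

Lemma~\ref{lem:mix} is known; see Lemmas~1 and~2 of \citet{derooij2014}, who trace the mix loss to Vovk and the bound for decreasing step sizes to Kalnishkan and Vyugin. At $\lambda=\eta_t$, the random variable in Lemma~\ref{lem:step} equals $\sum_kq_{t,k}e^{\eta_t(\ts_{t,i}-\ts_{t,k})}$. The expectation of such a sum appears in the high-probability exploration-by-optimization objective of \citet{foster2022}, whose algorithm has a constant step size and optimizes over estimators. In our setting the estimator is prescribed and the step size is random, and we need the freedom to take $\lambda<\eta_t$.

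\citet{gaillard2014} use an inequality between powers to analyze decreasing learning rates, and obtain a Bernstein-type bound without peeling. \citet{wintenberger2017} uses inequality \eqref{eq:concave} below to handle decreasing rates. Lemma~\ref{lem:conc} and its time-uniform version \eqref{eq:uniform} are variants of this device. What we add is Lemma~\ref{lem:step}, and the observation that with these tools it suffices for the whole analysis of the $q$-player.

\section{Limitations}\label{app:limits}

Like the explicit bound of \citet{bai2025}, ours has a term beyond \eqref{eq:rate}. The following example shows that no proof can give \eqref{eq:rate} alone with one constant for all $m$, $t$ and $\delta$.

Let $m\ge4$ be even, and let the loss be identically $1/2$ on group $1$ and identically $0$ on the other groups. Take $r_1=2$, $r_j=m$ for $j\ge2$, and $t=m/2$. With probability $p_{1,1}=2/m$, group $1$ is queried in the first round. In that case $L_{1,1}=m/4$, while the $m-2$ unqueried groups have $L_{1,k}=0$. Each later round reduces this difference by $1/2$, so $q_{j,1}\le1/(m-1)\le1/3$ for all $j\le t$. Hence $\err=(1-\bar q_{t,1})/2\ge1/3$ with probability at least $2/m$. On the other hand $A_t<m$, so for $\delta=1/m$ the expression in \eqref{eq:rate} is $O(\sqrt{\log(m)/m})$, which tends to $0$.

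\section{Analysis}\label{app:analysis}

\subsection{Supporting Lemmas}

We use two elementary inequalities. By concavity,
\begin{equation}\label{eq:concave}
x^\rho\le1+\rho(x-1)\qquad\text{for }x>0\text{ and }0<\rho\le1 .
\end{equation}
For positive numbers $b_j$ with partial sums $B_j$, where $B_0=0$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^t\frac{b_j}{\sqrt{B_j}}\le\sum_{j=1}^t2\big(\sqrt{B_j}-\sqrt{B_{j-1}}\big)=2\sqrt{B_t}.
\end{equation}
The first lemma is a Chernoff bound whose parameter may decrease at random.

\begin{lemma}\label{lem:conc}
Let $\lambda_1\ge\lambda_2\ge\dots>0$ be predictable, and let $X_j$ be $\F_j$-measurable with $\E_{j-1}[e^{\lambda_jX_j}]\le1$. Fix $t$, and suppose that $c\le1/\lambda_t\le\kappa c$ for constants $c,\kappa>0$. Then, with probability at least $1-\delta$,
\[
\sum_{j=1}^tX_j\le\frac1{\lambda_t}\ln\frac\kappa\delta .
\]
\end{lemma}

\begin{proof}
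Let $Z_j=\exp(\lambda_j\sum_{n\le j}X_n)$, with $Z_0=1$ and $\lambda_0=\lambda_1$. By the hypothesis and \eqref{eq:concave},
\begin{equation}\label{eq:recursion}
\E_{j-1}[Z_j]\le Z_{j-1}^{\lambda_j/\lambda_{j-1}}\le1+\frac{\lambda_j}{\lambda_{j-1}}(Z_{j-1}-1).
\end{equation}
Thus $(Z_j-1)/\lambda_j$, $0\le j\le t$, is a supermartingale started at $0$. It follows that $c\,\E[Z_t]\le\E[Z_t/\lambda_t]\le\E[1/\lambda_t]\le\kappa c$. By Markov's inequality, $\Pr[Z_t>\kappa/\delta]\le\delta$.
\end{proof}

The other two lemmas are the standard deterministic bounds for exponential weights \citep{derooij2014} and FTRL \citep{orabona2019}.

\begin{lemma}\label{lem:mix}
For all $t\ge1$ and $i\in[m]$, we have $\sum_{j=1}^t(\mu_j-\ts_{j,i})\le\ln(m)/\eta_t$.
\end{lemma}

\begin{proof}
Let $\Phi_j(\Lb)=-\eta_j^{-1}\ln\big(\frac1m\sum_ke^{-\eta_jL_k}\big)$, so that $\mu_j=\Phi_j(\Lb_j)-\Phi_j(\Lb_{j-1})$ and $\Phi_1(\Lb_0)=0$. Since $\eta_{j+1}\le\eta_j$, the power mean inequality gives $\Phi_j\le\Phi_{j+1}$. Therefore $\sum_{j\le t}\mu_j\le\Phi_t(\Lb_t)\le L_{t,i}+\ln(m)/\eta_t$, where the last step keeps only the term $k=i$.
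\end{proof}

\begin{lemma}\label{lem:ftrl}
Given any vectors $\x_1,\x_2,\dots$, let $\uu_j$ minimize $f_j(\w)=\sum_{n<j}\inner{\x_n}{\w}+\nu(\w)/\theta_j$ over $\W$. Then, for all $t\ge1$ and $\w\in\W$,
\[
\sum_{j=1}^t\inner{\x_j}{\uu_j-\w}\le\frac{D^2}{\theta_t}+\frac12\sum_{j=1}^t\theta_j\|\x_j\|_*^2 .
\]
\end{lemma}

\begin{proof}
By strong convexity, $f_j(\uu)\ge f_j(\uu_j)+\|\uu-\uu_j\|^2/(2\theta_j)$ for $\uu\in\W$. Young's inequality then gives
\[
f_j(\uu_j)+\inner{\x_j}{\uu_j}-\tfrac12\theta_j\|\x_j\|_*^2\le f_j(\uu)+\inner{\x_j}{\uu}.
\]
For $j<t$ take $\uu=\uu_{j+1}$. The right side is then at most $f_{j+1}(\uu_{j+1})$, because $\nu\ge0$ and $\theta_{j+1}\le\theta_j$. For $j=t$ take $\uu=\w$, so that the right side is at most $\sum_{n\le t}\inner{\x_n}{\w}+D^2/\theta_t$. Add these $t$ inequalities and use $f_1(\uu_1)=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

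We drop the round index and write $\E$ for $\E_{t-1}$. The denominators satisfy
\begin{equation}\label{eq:denoms}
\sum_k\frac{q_k}{d_k}\le2a,\qquad d_i>\frac\lambda2,\qquad\frac{p_i}{d_i-\lambda/2}\le1+2\eta a .
\end{equation}
If $r=1$, these hold because $d_k\ge q_k$, $a=m$ and $d_i-\lambda/2\ge p_i>0$. If $r\ge2$, then $d_k=p_k\ge\frac{r-1}{m-1}\ge\frac1{2a}$, which gives the first claim. Also $x=\lambda/(2p_i)\le\lambda a\le1/2$, which gives the second. The ratio in the third is $1/(1-x)\le1+2x\le1+2\eta a$.

Since $e^{-\lambda\mu}\le1\le e^{\lambda\ts_i}$,
\begin{equation}\label{eq:split}
e^{\lambda(\ts_i-\mu)}=e^{-\lambda\mu}+e^{-\lambda\mu}\big(e^{\lambda\ts_i}-1\big)\le e^{-\lambda\mu}+\big(e^{\lambda\ts_i}-1\big).
\end{equation}
For the first summand, use \eqref{eq:concave} with $\rho=\lambda/\eta$, and then $e^{-y}\le1-y+y^2/2$ for $y\ge0$:
\[
e^{-\lambda\mu}=\Big(\sum_kq_ke^{-\eta\ts_k}\Big)^{\lambda/\eta}\le1+\frac\lambda\eta\sum_kq_k\big(e^{-\eta\ts_k}-1\big)\le1-\lambda\sum_kq_k\Big(\ts_k-\frac\eta2\ts_k^{\,2}\Big).
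\]
By \eqref{eq:moments} and $d_k-p_k\le\eta/2$, we have $\E[\ts_k]\ge s_k-\eta/(2d_k)$ and $\E[\ts_k^{\,2}]\le1/d_k$. With \eqref{eq:denoms}, this yields
\begin{equation}\label{eq:first}
\E[e^{-\lambda\mu}]\le1-\lambda\inner{\q}{\s}+\lambda\eta\sum_k\frac{q_k}{d_k}\le1-\lambda\inner{\q}{\s}+2\lambda\eta a .
\end{equation}
For the second summand, $n!\ge2^{n-1}$ gives $e^y-1\le y/(1-y/2)$ for $0\le y<2$. Take $y=\lambda\ts_i\le\lambda/d_i<2$. By \eqref{eq:moments} and \eqref{eq:denoms},
\begin{equation}\label{eq:second}
\E[e^{\lambda\ts_i}-1]\le\frac{\lambda\,\E[\ts_i]}{1-\lambda/(2d_i)}=\lambda s_i\,\frac{p_i}{d_i-\lambda/2}\le\lambda s_i+2\lambda\eta a .
\end{equation}
Taking expectations in \eqref{eq:split} and inserting \eqref{eq:first} and \eqref{eq:second} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:q}}

The sequence $\lambda_j=(1/\eta_j+m)^{-1}$ is predictable, decreasing, and at most $\min\{\eta_j,1/m\}$. For $i\in[m]$, let
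\[
X_{j,i}=\big(\inner{\q_j}{\s_j}-s_{j,i}\big)-\big(\mu_j-\ts_{j,i}\big)-4\eta_ja_j .
\]
Lemma~\ref{lem:step} and $1+y\le e^y$ give $\E_{j-1}[e^{\lambda_jX_{j,i}}]\le1$. We have $\ln(m)/\eta_t=\sqrt{A_t\ln m}$, and $\sum_{j\le t}\eta_ja_j\le2\sqrt{A_t\ln m}$ by \eqref{eq:sum}. Lemma~\ref{lem:mix} therefore shows that, on every sample path,
\begin{equation}\label{eq:qpath}
\Regq\le9\sqrt{A_t\ln m}+\max_{i\in[m]}\sum_{j=1}^tX_{j,i}.
\end{equation}
Since $t\le A_t\le mt$, the number $1/\lambda_t=\sqrt{A_t/\ln m}+m$ lies between $c=\sqrt{t/\ln m}+m$ and $\sqrt m\,c$. Apply Lemma~\ref{lem:conc} to each $i$, with $\kappa=\sqrt m$ and failure probability $\delta/m$. A union bound finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:w}}

Let $\xib_j=\E_{j-1}[\g_j]-\g_j$, so that $\|\xib_j\|_*\le2G$. Since $c_j\sim\q_j$, we have $\g_j+\xib_j=\nabla_\w\phi(\w_j,\q_j)$. Let $\uu_j$ be the iterates of Lemma~\ref{lem:ftrl} for the vectors $\xib_j$. These are the ghost iterates, and they are predictable. By convexity, for every $\w\in\W$,
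\[
\phi(\w_j,\q_j)-\phi(\w,\q_j)\le\inner{\g_j}{\w_j-\w}+\inner{\xib_j}{\uu_j-\w}+V_j,\qquad V_j=\inner{\xib_j}{\w_j-\uu_j}.
\]
Sum over $j$, apply Lemma~\ref{lem:ftrl} to each of the first two terms, and use \eqref{eq:sum} with $b_j=1$:
\begin{equation}\label{eq:wpath}
\Regw\le\frac{2D^2}{\theta_t}+\frac{5G^2}2\sum_{j=1}^t\theta_j+\sum_{j=1}^tV_j\le2\sqrt{10}\,DG\sqrt t+\sum_{j=1}^tV_j .
\end{equation}
The point $\w_1$ minimizes $\nu$, so $\frac12\|\w-\w_1\|^2\le\nu(\w)\le D^2$ on $\W$. Hence $\|\w_j-\uu_j\|\le2\sqrt2D$, and the $V_j$ are martingale differences with $|V_j|\le\sigma=4\sqrt2\,DG$. For such a sequence, Azuma's inequality \citep[Lemma~A.7]{cbl2006} states that $\sum_{j\le t}V_j\le\sigma\sqrt{2t\ln(1/\delta)}$ with probability at least $1-\delta$. Inserting this in \eqref{eq:wpath} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Use Lemmas~\ref{lem:q} and~\ref{lem:w} in \eqref{eq:decomp}, each with failure probability $\delta/2$. This gives \eqref{eq:main}. The rate follows from $t\le A_t$ and from $2\sqrt y\le\sqrt{\ln m}+y/\sqrt{\ln m}$ with $y=\ln(2/\delta)$. Finally, $m\le\sqrt{A_t/\ln m}$ whenever $A_t\ge m^2\ln m$. \qed

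\subsection{Proof of Theorem~\ref{thm:uniform}}

Inequalities \eqref{eq:qpath} and \eqref{eq:wpath} hold for all $t$, so only the tail bound has to change. Let $\lambda_j$, $X_j$ and $Z_j$ be as in Lemma~\ref{lem:conc} and its proof, without the bounds on $1/\lambda_t$. The sequence $h_j=1+\ln(\lambda_1/\lambda_j)$ is predictable and nondecreasing, with $h_0=1$. From \eqref{eq:recursion} and $1-\rho\le\ln(1/\rho)$ we get $\E_{j-1}[Z_j]\le Z_{j-1}+h_j-h_{j-1}$. Consequently,
\[
\E_{j-1}\left[\frac{Z_j}{h_j^2}+\frac1{h_j}\right]\le\frac{Z_{j-1}}{h_{j-1}^2}+\frac{h_j-h_{j-1}}{h_jh_{j-1}}+\frac1{h_j}=\frac{Z_{j-1}}{h_{j-1}^2}+\frac1{h_{j-1}} .
\]
By Ville's inequality \citep{ville1939}, a nonnegative supermartingale started at $2$ ever exceeds $2/\delta'$ with probability at most $\delta'$. So, with probability at least $1-\delta'$,
\begin{equation}\label{eq:uniform}
\sum_{j=1}^tX_j\le\frac1{\lambda_t}\ln\frac{2h_t^2}{\delta'}\qquad\text{for all }t\ge1 .
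\end{equation}

For the $q$-player, take $\lambda_j$ and $X_{j,i}$ from the proof of Lemma~\ref{lem:q}, and $\delta'=\delta/(2m)$. We have $\lambda_1\le1/m$ and $1/\lambda_t\le\sqrt{mt/\ln m}+m\le2m\sqrt t$, so $h_t\le2+\ln t$. With probability at least $1-\delta/2$, it follows that $\sum_{j\le t}X_{j,i}\le(\ln m+\Lambda_t)/\lambda_t$ for all $i$ and $t$.

For the $w$-player, take $\lambda_j=\sigma^{-1}\sqrt{\Lambda_j/j}$, $X_j=V_j-\lambda_j\sigma^2/2$ and $\delta'=\delta/2$. This sequence $\lambda_j$ decreases, because $x\frac{d}{dx}\Lambda_x=2/(2+\ln x)\le1<\Lambda_x$ for $x\ge1$. Also $\lambda_1/\lambda_t\le\sqrt t$, so again $h_t\le2+\ln t$. Since $V_j$ is centered and $|V_j|\le\sigma$, Hoeffding's lemma \citep[Lemma~A.1]{cbl2006} gives $\E_{j-1}[e^{\lambda_jV_j}]\le e^{\lambda_j^2\sigma^2/2}$, that is, $\E_{j-1}[e^{\lambda_jX_j}]\le1$. By \eqref{eq:uniform} and \eqref{eq:sum}, with probability at least $1-\delta/2$, for all $t$,
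\[
\sum_{j=1}^tV_j\le\frac{\sigma^2}2\sum_{j=1}^t\lambda_j+\frac{\Lambda_t}{\lambda_t}\le2\sigma\sqrt{t\Lambda_t}=8DG\sqrt{2t\Lambda_t}.
\]
Insert the two bounds in \eqref{eq:qpath} and \eqref{eq:wpath}, and conclude with \eqref{eq:decomp}. \qed

\end{document}
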